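# Minimax testing for high-dimensional white noise: the price of dependence under the null hypothesis

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much serial correlation is needed to reject white noise for a $p$-dimensional series of length $n$, when white noise means uncorrelated rather than independent. We consider a fixed number of lags and stationary series with exponential-type tails, exponential-type $\beta$-mixing rates and a covariance matrix of bounded norm, and we let $\log p$ grow as a small power of $n$. The smallest detectable sum of squared autocorrelations and cross-correlations is of order $\min(p^{3/2}/n,\,p)$. If the null hypothesis is independence, and $p$ is smaller than $n$ by a power of $\log n$, it is of order $p/n$ against the same alternatives. The gap narrows when all normalized linear combinations have bounded $q$th moments, and it closes exactly at $q=4$. For $p\le(n/\log n)^{4/q}$ we also find the rate for the sum of the $s$ largest squared correlations, for every $s$. One explicit test attains all these rates, in a range of $p$ that is smaller by a logarithmic factor. In particular, for $q=2$ and $p\le (n/\log n)^2$, the maximum cross-correlation statistic of Chang, Yao and Zhou is rate optimal up to $s=p^{3/2-\epsilon}$.

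## 1. Introduction

A time series is white noise if its values at different times are uncorrelated. This is weaker than independence, and the difference matters in practice: asset returns, and the errors of many correctly specified linear models, are uncorrelated but have predictable variances and covariances. In fixed dimension, under suitable moment and mixing conditions, the consequences are well understood. Dependence changes the critical values of a portmanteau test, but correlations of order $n^{-1/2}$ remain detectable; see Romano & Thombs (1996) and Francq et al. (2005).

Chang et al. (2017) proposed a test that allows both dependent white noise and a dimension $p$ much larger than $n$. It uses the largest absolute sample autocorrelation or cross-correlation, and detects a single correlation of order $\{(\log p)/n\}^{1/2}$. Later work sought power against many small correlations. Li et al. (2019) studied a sum of squares, and Feng, Liu and Ma (arXiv:2211.02964) combined the maximum with a sum, both with independent observations under the null hypothesis. Chang, He, Li and Lin (arXiv:2609.33418) give a recent test of sum type. Dependence under the null is allowed by Wang & Shao (2020) and Chang et al. (2023). Feng, Liu and Ma, and Chen, Song and Feng (arXiv:2204.08402), showed that the rate for a single correlation cannot be improved. As far as we know, it has not been determined whether, in high dimension, allowing dependent white noise changes what can be detected.

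In this paper we show that it does, and we find the cost. We measure the signal by the sum of the $s$ largest squared correlations, so that $s=1$ gives the maximum and the largest $s$ gives the portmanteau measure. Assume tail and mixing conditions as in Chang et al. (2017), and let the normalized linear combinations of the series have bounded $q$th moments, where $2\le q\le4$. If $p$ is smaller than $n$ by a power of $\log n$, the minimax rates are

$$
\frac sn\log\Big(1+\frac ps\Big)\ \ \text{for independence},\qquad
\frac sn\log\Big(1+\frac{p^{2-q/4}}s\Big)\ \ \text{for white noise}.
$$

The second formula holds up to $p=(n/\log n)^{4/q}$. For the portmanteau measure we also find the exact white noise rate beyond that point. When $q=2$, which only bounds the covariance matrix, a fixed total squared correlation takes of order $p^{3/2}$ observations to distinguish from white noise. To distinguish it from independence takes of order $p$, up to a logarithmic factor.

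The loss is not caused by long memory, heavy-tailed components or contemporaneous correlation. The lower bound holds for a 1-dependent martingale difference sequence with entries $\pm1$ and identity covariance matrix. We build it from a set of characters supplied by a theorem of Bourgain (1989). Its components are uncorrelated, but many of their lagged products coincide, so that pooling the sample correlations gains less than it would under independence.

The first rate above is that of a Gaussian sequence model with about $p^2$ coordinates (Baraud, 2002; Collier et al., 2017). Kotekal & Gao (2023) treat that model with known equicorrelated noise. The role of the Frobenius norm of a covariance matrix in testing against dense means is known from Chen & Qin (2010) and Laurent et al. (2012). Our statistic is a generating function of U-statistics like those of He et al. (2021). Its variance involves only second moments, so we need neither a Gaussian approximation nor independence across components. Our priors follow Baraud (2002) and Paninski (2008).

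We write $|x|_2$ and $|x|_\infty$ for the Euclidean and maximum norms, and $|x|_{(s)}^2$ for the sum of the $s$ largest squared entries of $x$. The Frobenius and operator norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$, and $\|X\|_q=(E|X|^q)^{1/q}$. A random sign is uniform on $\{-1,1\}$. Put
$$
\psi(s,x)=n^{-1}s\log(1+x/s).
$$
Positive constants $c$ and $C$, the constants implied by $\asymp$, and all $o(1)$ terms depend only on the quantities $B,r,q,K$ and $\alpha$ introduced below. Every statement is for $n$ larger than a constant of the same kind.

## 2. Methodology

### 2.1. Tests

Let $\{\varepsilon_t\}$ be a strictly stationary series of dimension $p\ge2$ with mean zero, observed at $t=1,\ldots,n$. Write $\Sigma(k)=\mathrm{cov}(\varepsilon_{t+k},\varepsilon_t)$, and let $\Gamma(k)$ be the corresponding correlation matrix. Fix $K\ge1$ and a level $\alpha\in(0,1/4]$, and put $d=p^2K$. Let $f_t$, $\mu$ and $\gamma$ be the $d$-vectors that list the entries of $\varepsilon_{t+k}\varepsilon_t^{\rm T}$, $\Sigma(k)$ and $\Gamma(k)$, respectively, for $k=1,\ldots,K$. Thus $\mu=E(f_t)$. We test
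$$
H_0:\ \{\varepsilon_t\}\text{ is white noise}\qquad\text{versus}\qquad H_1:\ |\gamma|_{(s)}^2\ge x. \tag{1}
$$
The alternative does not require $\gamma$ to be sparse.

Let $r\in(0,1]$ be the exponent in Conditions 1 and 2 of Section 3. Put $b=\lceil(\log n)^{2/r}\rceil$, $N=\lfloor n/(2b)\rfloor$ and $m=Nb$, and form the separated block sums
$$
Y_a=(Y_{1,a},\ldots,Y_{d,a})^{\rm T}=\sum_{t=2(a-1)b+1}^{(2a-1)b}f_t\qquad(a=1,\ldots,N).
$$
Define
$$
\Xi=b^{-1}\mathrm{cov}(Y_1),\qquad \Delta=\|\Xi\|_{\rm F},\qquad \kappa=\max\big(1,\max_j\Xi_{jj}\big).
$$
For $\ell=1,\ldots,L$, where $L=\lceil\log(nd)\rceil$, let $\lambda_\ell=(\ell/m)^{1/2}$ and
$$
W_{j,\ell}=\frac12\Big\{\prod_{a=1}^N(1+\lambda_\ell Y_{j,a})+\prod_{a=1}^N(1-\lambda_\ell Y_{j,a})\Big\}-1,\qquad W_\ell=\sum_{j=1}^dW_{j,\ell}.
$$
Small values of $\ell$ pool many weak correlations, whereas large values respond to the strongest ones. Our statistic is
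$$
S_n=\max_{1\le\ell\le L}e^{-\ell\hat\kappa}\,W_\ell,
$$
where $\hat\kappa$ is defined in Section 2.2.

**Proposition 1.** *Let Conditions 1 and 2 hold, and let $\log p\le n^{r/6}$.*

*(i) If $\gamma=0$, then $\mathrm{pr}(S_n>x)\le\Delta^2/(3x^2)+o(1)$ for all $x>0$.*

*(ii) Let $D>0$ satisfy $\Delta\le D\le nd/2$. If $|\gamma|_{(s)}^2\ge C\psi(s,D)$ for some $s\in\{1,\ldots,d\}$, then $\mathrm{pr}(S_n>D)\ge1-\alpha/2-o(1)$.*

Put $\omega_n=(\log n)^{10/r}$ and $\tau=d\omega_n/n$. With the estimator $\hat\Delta$ given below, we reject white noise if
$$
S_n>\alpha^{-1/2}(\hat\Delta+\tau). \tag{2}
$$

*Remark 1.* For independent observations $\Xi=I_K\otimes\Sigma(0)\otimes\Sigma(0)$, so $\Delta\le Cp$ when $\|\Sigma(0)\|_{\rm op}$ is bounded. A large $\hat\Delta$ is then itself evidence against independence. We therefore reject independence if
$$
\max(S_n,\hat\Delta)>C_0p, \tag{3}
$$
where $C_0$ is a large constant. A test of white noise cannot use this evidence, and that is the source of the difference between the two problems.

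### 2.2. Estimation of $\Delta$ and $\kappa$

Let $N_1=\lfloor N/2\rfloor$ and $V_a=(2b)^{-1/2}(Y_{2a}-Y_{2a-1})$ for $a=1,\ldots,N_1$. Differencing removes the mean, so the same estimators serve under both hypotheses. Define
$$
\hat\Delta^2=\binom{N_1}{2}^{-1}\sum_{a<a'}(V_a^{\rm T}V_{a'})^2,\qquad
\hat\kappa=1+\max_{1\le j\le d}\frac1{N_1}\sum_{a=1}^{N_1}V_{j,a}^2 .
$$
The term $\tau$ in (2) covers contributions to $\Delta$ from events too rare to appear in the sample.

### 2.3. Computational issues

The block sums take $O(nd)$ operations, $S_n$ takes a further $O(LNd)$, and $\hat\Delta$ takes $O(N^2d)$. No resampling is needed, and no $d\times d$ matrix is formed. The critical value in (2) comes from Chebyshev's inequality and is conservative. Our results concern rates, and we make no claim about accuracy in small samples.

## 3. Theoretical properties

Fix $B\ge1$, $r\in(0,1]$ and $q\in[2,4]$.

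**Condition 1.** For all $i$ and $x>0$, $\mathrm{var}(\varepsilon_{i,t})\ge1/B$ and $\mathrm{pr}(|\varepsilon_{i,t}|>x)\le B\exp(-x^r/B)$.

**Condition 2.** The $\beta$-mixing coefficients of $\{\varepsilon_t\}$ satisfy $\beta_k\le B\exp(-k^r/B)$ for all $k\ge1$.

**Condition 3.** For every $x\in\mathbb R^p$, $\|x^{\rm T}\varepsilon_t\|_q\le B|x|_2$.

Apart from the labelling of constants, Conditions 1 and 2 are the variance, tail and mixing assumptions of Chang et al. (2017). For $q=2$, Condition 3 says that $\|\Sigma(0)\|_{\rm op}\le B^2$. For $q=4$ it bounds the fourth moment in every direction. The latter does not follow from light tails of the components, even when $\Sigma(0)=I_p$.

Our first theorem does not use Condition 3.

**Theorem 1.** *Let Conditions 1 and 2 hold, and let $\log p\le n^{r/6}$. Under white noise, test (2) rejects with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ if*
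$$
|\gamma|_{(s)}^2\ge C\,\psi(s,\Delta+\tau)\quad\text{for some }s\in\{1,\ldots,d\}.
$$

Let $\mathcal P_q$ be the class of laws satisfying Conditions 1–3. From now on $B$ is at least a constant depending only on $q$, so that $\mathcal P_q$ contains the processes used in our lower bounds.

Given a null class within $\mathcal P_q$, its minimax separation is the infimum of those $x$ for which some test has level $\alpha$ on the class, and has power at least $1-\alpha$ at every law in $\mathcal P_q$ with $|\gamma|^2_{(s)}\ge x$. We denote it by $\varrho_{\rm ind}(s)$, $\varrho_{\rm md}(s)$ and $\varrho_{\rm wn}(s)$ when the null class consists of the independent sequences, the martingale difference sequences and the white noise sequences, respectively. The alternatives are the same in all three problems, and $\varrho_{\rm ind}\le\varrho_{\rm md}\le\varrho_{\rm wn}$.

**Theorem 2.** *Let $\log p\le n^{r/6}$, let $\varrho$ be either $\varrho_{\rm md}$ or $\varrho_{\rm wn}$, and put*
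$$
H=p\min\{p^{1-q/4},\,(n/\log n)^{4/q-1}\}.
$$

*(i) For $1\le s\le d$, we have $c\,\psi(s,H)\le\varrho(s)\le C\psi(s,p^{2-q/4})$. Hence, if $q=4$ or $p\le(n/\log n)^{4/q}$,*
$$
\varrho(s)\asymp\frac sn\log\Big(1+\frac{p^{2-q/4}}{s}\Big).
$$
*If $p\le(n/\omega_n)^{4/q}$, this rate is attained by test (2), which depends on none of $s$, $q$ and $B$.*

*(ii) With no further restriction on $p$,*
$$
\varrho(d)\asymp\frac pn\,\min\big(p^{1-q/4},\,n^{4/q-1}\big).
$$

**Theorem 3.** *Let $\log p\le n^{r/6}$. For $1\le s\le d$,*
$$
c\,\psi(s,p)\le\varrho_{\rm ind}(s)\le C\psi(s,\,p+p^2\omega_n/n),
$$
*and test (3) attains the upper bound. Hence $\varrho_{\rm ind}(s)\asymp\psi(s,p)$ if $p\le n/\omega_n$. Moreover, if $p\le(n/\log n)^{4/q}$, then $\varrho_{\rm ind}(d)\ge c\,(p/n+p^2/n^2)$.*

For $p\le n/\omega_n$, the two theorems give
$$
\varrho_{\rm wn}(d)/\varrho_{\rm ind}(d)\asymp p^{1-q/4}.
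$$
In this range, dependence under the null costs only a constant factor when $q=4$, and a power of the dimension for every smaller $q$. Fourth moments are also critical for the sample autocorrelations of a univariate conditionally heteroscedastic process (Mikosch & Stărică, 2000). Here, however, the loss occurs even when every component is bounded.

Two ranges are not settled up to constants. If $q<4$ and $p>(n/\log n)^{4/q}$, Theorem 2 and the inequality $\varrho(s)\le\varrho(d)$ determine $\varrho(s)$ for intermediate $s$ only within a factor $\log p$. If $p>n/\omega_n$, the bounds of Theorem 3 need not match, although they determine $\varrho_{\rm ind}(d)$ within a factor $\omega_n$ for $p\le(n/\log n)^{4/q}$.

## 4. Least favourable models

### 4.1. Models with binary components

Let $(x_t,y_t)$ be independent and identically distributed pairs of vectors whose entries are random signs, and set
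$$
\varepsilon_t=(x_t^{\rm T},y_{t-1}^{\rm T},e_t^{\rm T})^{\rm T}, \tag{4}
$$
where $e_t$ fills any remaining coordinates with independent signs. This process is 1-dependent and satisfies Conditions 1 and 2. Its only possible nonzero lagged correlations are the entries of $E(y_tx_t^{\rm T})$.

We use Theorem 1 of Bourgain (1989). For each $q>2$ there is a constant $C_q$ with the following property: among any $M$ orthogonal functions bounded by one on a probability space, there are at least $M^{2/q}$ whose linear combinations all satisfy
$$
\Big\|\sum_a z_a\chi_a\Big\|_q\le C_q|z|_2. \tag{5}
$$
For $q=2$ the statement is trivial.

Given an integer $1\le v\le p/2$, let $M$ be the power of two with $v^{q/2}\le M<2v^{q/2}$. Let $\mathcal G$ be the group of binary vectors of length $\log_2M$ under addition modulo 2, with the uniform measure and characters $\chi_a(J)=(-1)^{a^{\rm T}J}$. Choose $\Lambda\subset\mathcal G$ of size $v$ satisfying (5), and put $\chi(J)=\{\chi_a(J)\}_{a\in\Lambda}$.

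*Model 1.* Fix $g:\mathcal G\to[-1,1]$, and let $u=\lfloor p/(2v)\rfloor$. Let $J_t$ be uniform on $\mathcal G$, and let $\zeta_t\in\{-1,1\}$ satisfy $E(\zeta_t\mid J_t)=g(J_t)$. Independently of these, let $w_t$ be a vector of $u$ independent signs. In (4) take
$$
x_t=\chi(J_t)\otimes w_t,\qquad y_t=\zeta_tx_t .
$$
Then $\Sigma(0)=I_p$. Khintchine's inequality in $w_t$, followed by Minkowski's inequality and (5), gives Condition 3. When $g=0$, the process is a martingale difference sequence. Writing $\hat g(a)=E\{g(J_t)\chi_a(J_t)\}$, we have
$$
E(y_tx_t^{\rm T})=\{\hat g(a+a')\}_{a,a'\in\Lambda}\otimes I_u. \tag{6}
$$

*Model 2.* Let $P=\lfloor p/2\rfloor$, and let $A$ be a $P\times P$ matrix with entries in $[-1,1]$ and at most one nonzero entry per row. Let $x_t$ consist of $P$ independent signs. Given $x_t$, let $y_t$ have independent $\pm1$ entries with mean $Ax_t$. Then $E(y_tx_t^{\rm T})=A$, and $A=0$ gives an independent sequence. Given $x_t$, the entries of $y_t-Ax_t$ are independent, centred and bounded. Hence Condition 3 holds whenever $\|A\|_{\rm op}\le1$.

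### 4.2. A model with independent components

For $q=2$ the loss also occurs when $\varepsilon_t$ is a linear mixture of independent heteroscedastic series, the type of design simulated by Chang et al. (2017).

*Model 3.* Let $p\le n^2$ be a power of two. Let $\varepsilon_t=Oz_t$, where $O$ is an orthogonal matrix with entries $\pm p^{-1/2}$ and
$$
z_{i,t}=(p/2)^{1/2}(I_{i,t}\xi_{i,t}+I_{i,t-1}\xi'_{i,t-1}).
$$
Here $I_{i,t}$ is Bernoulli with mean $1/p$, and $(\xi_{i,t},\xi'_{i,t})$ is a pair of signs with correlation $\theta_i$. All the Bernoulli variables and all the pairs are independent. Each latent series thus has rare bursts of volatility lasting two periods.

The process is 1-dependent with $\Sigma(0)=I_p$. Each component is bounded in absolute value by a binomial variable with parameters $2p$ and $1/p$, so the law is in $\mathcal P_2$. It is a martingale difference sequence when all $\theta_i=0$.

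Now give the $\theta_i$ independent random signs, with $\theta_i^2=\theta^2=p^{1/2}/\{10(n+1)\}$. Then $|\gamma|_2^2=p\theta^2/4\asymp p^{3/2}/n$. Even if all $I_{i,t}\xi_{i,t}$ and $I_{i,t}\xi_{i,t}'$ for $0\le t\le n$ are revealed, the likelihood ratio of this mixture has second moment under the null equal to
$$
\Big[\tfrac12\{(1+\theta^2/p)^{n+1}+(1-\theta^2/p)^{n+1}\}\Big]^p\le\exp\Big\{\frac{(n+1)^2\theta^4}{2p}\Big\}=e^{1/200}.
$$
The total variation distance between the mixture and the null is therefore below $0.04$.

## 5. Application to the maximum cross-correlation

Let $\hat\gamma$ be the vector of sample correlations, so that $T_n=n^{1/2}|\hat\gamma|_\infty$ is the statistic of Chang et al. (2017). Since $\varrho_{\rm ind}(s)$ stops growing at $s\asymp p$ when $p\le n/\omega_n$, one might expect pooling to improve on $T_n$ from that point on. For white noise this is not so.

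**Corollary 1.** *Let $\log p\le n^{r/6}$, and consider the test that rejects when $T_n>C(\log p)^{1/2}$, for a suitable constant $C$. On $\mathcal P_q$ it has level $\alpha$ for white noise, and power at least $1-\alpha$ when $|\gamma|^2_{(s)}\ge C's(\log p)/n$, where $C'$ is another constant.*

*(i) For fixed $\epsilon>0$, it attains $\varrho_{\rm wn}(s)$ for all $s\le Hp^{-\epsilon}$, up to a constant factor depending also on $\epsilon$. If $q=2$ and $p\le(n/\log n)^2$, this range is $s\le p^{3/2-\epsilon}$.*

*(ii) If $q=2$ and $p\ge n^2$, it attains $\varrho_{\rm wn}(s)$ within a factor of order $\log p$ for every $s$. In this case $\varrho_{\rm wn}(d)\asymp p$, which is the largest possible order of $|\gamma|_2^2$ on $\mathcal P_2$.*

## Appendix

### A.1. Technical lemmas

Condition 1 gives $\|\varepsilon_{i,t}\|_k\le Ck^{1/r}$ for $k\ge1$. Hence $|\mu|_{(s)}\asymp|\gamma|_{(s)}$, and every fixed moment of $p^{-1/2}|\varepsilon_t|_2$ is bounded.

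The lemma of Berbee (1979) states that a random vector can be replaced by a copy independent of another given vector, the copy differing from the original with probability equal to the $\beta$-coefficient between the two vectors. Apply it to $Z_t=(\varepsilon_t,\ldots,\varepsilon_{t+K})$. It gives a copy $Z_h^*$ of $Z_h$, independent of $Z_0$, such that $A_h=\{Z_h^*\ne Z_h\}$ has probability at most $\bar\beta_h$. Here $\bar\beta_h=\beta_{|h|-K}$ for $|h|>K$, and $\bar\beta_h=1$ otherwise. With $f_h^*$ computed from $Z_h^*$,
$$
\mathrm{cov}(f_0,f_h)=E\{1_{A_h}f_0(f_h-f_h^*)^{\rm T}\}. \tag{A1}
$$
Repeated use of the lemma shows that $(Y_1,\ldots,Y_N)$ is within $N\beta_{b-K}=o(1)$, in total variation, of $N$ independent copies of $Y_1$. In studying $S_n$, $\hat\Delta$ and $\hat\kappa$ we therefore take the $Y_a$ to be independent.

A prime on a random quantity denotes an independent copy. Since $f_0^{\rm T}f_0'=\sum_{k=1}^K(\varepsilon_k^{\rm T}\varepsilon_k')(\varepsilon_0^{\rm T}\varepsilon_0')$,
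$$
|f_0^{\rm T}f_0'|\le K\max_{0\le k\le K}(\varepsilon_k^{\rm T}\varepsilon_k')^2. \tag{A2}
$$

**Lemma 1.** *Under Conditions 1 and 2, $\kappa\le C$ and $\Delta\le Cd$. If Condition 3 also holds, then $\Delta\le Cp^{2-q/4}$.*

*Proof.* We have $\Xi=\sum_{|h|<b}(1-|h|/b)\,\mathrm{cov}(f_0,f_h)$. By (A1), each entry of $\mathrm{cov}(f_0,f_h)$ is at most $C\bar\beta_h^{1/2}$ in absolute value. This proves the first two claims.

Let $X$ be distributed as $\varepsilon_0$, let $A$ be any event, and let $(X',A')$ be an independent copy of the pair. By symmetry, we may restrict to $|X'|_2\le|X|_2$ at the cost of a factor 2. On that event $|X^{\rm T}X'|\le|X|_2^2$, so Condition 3 gives
$$
E\{1_A1_{A'}(X^{\rm T}X')^4\}\le2E\big(1_A|X|_2^{8-2q}|X^{\rm T}X'|^q\big)\le2B^qE\big(1_A|X|_2^{8-q}\big)\le C\,\mathrm{pr}(A)^{1/2}p^{4-q/2}.
$$
For $F=f_h$ or $F=f_h^*$, the Cauchy–Schwarz inequality and (A2) now yield
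$$
\|E(1_{A_h}f_0F^{\rm T})\|_{\rm F}^2=E\{1_{A_h}1_{A_h'}(f_0^{\rm T}f_0')(F^{\rm T}F')\}\le C\bar\beta_h^{1/2}p^{4-q/2}.
$$
Take square roots, use (A1), and sum over $h$. ∎

**Lemma 2.** *Let Conditions 1 and 2 hold, and let $\log p\le n^{r/6}$. With probability $1-o(1)$,*
$$
\lambda_L\max_{j,a}|Y_{j,a}|\le\tfrac12,\qquad \kappa\le\hat\kappa\le C,\qquad|\hat\Delta-\Delta|\le(\Delta+\tau)/3.
$$

*Proof.* Since $\{\log(np)\}^{1/r}\le Cn^{1/6}$, Condition 1 and a union bound give $\max_{j,a}|Y_{j,a}|\le Cbn^{1/3}$ with probability $1-o(1)$. The first claim follows because $\lambda_L\le Cn^{-5/12}$.

On the same event $V_{j,a}^2\le Cbn^{2/3}$. Truncate the $V_{j,a}^2$ at this level. By Bernstein's inequality, their average over $a$ exceeds $2\kappa$ with probability at most $\exp(-cn^{1/3}/b^2)$. A union bound over $j$ gives $\hat\kappa\le C$. For the index $j$ that maximizes $\Xi_{jj}$, the untruncated average has mean $\Xi_{jj}$ and variance at most $Cb^2/N_1=o(1)$. Hence $\hat\kappa\ge\kappa$ with probability $1-o(1)$.

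The U-statistic $\hat\Delta^2$ has mean $\Delta^2$. With $V=V_1$, Hoeffding's variance formula gives
$$
\mathrm{var}(\hat\Delta^2)\le4N_1^{-1}E\{(V^{\rm T}\Xi V)^2\}+4N_1^{-2}E\{(V^{\rm T}V')^4\}.
$$
Put $R=db(\log n)^{5/r}$, so that $R/N_1=o(\tau)$. We have $\|\,|V|_2^2\|_k\le Cdbk^{4/r}$. Markov's inequality with $k=\log n$ therefore gives $\mathrm{pr}(|V|_2^2>R)\le n^{-20}$.

If $|V|_2^2$ and $|V'|_2^2$ are at most $R$, then $V^{\rm T}\Xi V\le R\Delta$ and $|V^{\rm T}V'|\le R$. Also $E(V^{\rm T}\Xi V)=E\{(V^{\rm T}V')^2\}=\Delta^2$. Using the Cauchy–Schwarz inequality on the exceptional event, and $db\le n\tau$, we obtain
$$
\mathrm{var}(\hat\Delta^2)\le C\Big\{\frac{R\Delta^3}{N_1}+\frac{R^2\Delta^2}{N_1^2}+\frac{\Delta^2(db)^2+(db)^4}{n^{10}}\Big\}=o\{(\Delta+\tau)^4\}.
$$
The last claim follows from $|\hat\Delta-\Delta|^2\le|\hat\Delta^2-\Delta^2|$. ∎

**Lemma 3.** *In Model 1 put $\nu=uv^2/(2M)$. There is a set $\mathcal R\subset\mathcal G$, not depending on $g$ and of size $Q\ge cM$, such that for each $a\in\mathcal R$ the coefficient $\hat g(a)$ occupies at least $\nu$ entries of (6). Moreover, $\nu Q^{1/2}\asymp pv^{1-q/4}$.*

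*Proof.* Let $R(a)$ count the ordered pairs in $\Lambda$ with sum $a$. Then $\sum_aR(a)=v^2$, and by (5),
$$
\sum_aR(a)^2=\Big\|\sum_{a\in\Lambda}\chi_a\Big\|_4^4\le v^{4-q}\,C_q^qv^{q/2}\le Cv^4/M.
$$
Take $\mathcal R=\{a:R(a)\ge v^2/(2M)\}$. Then $\sum_{a\in\mathcal R}R(a)\ge v^2/2$, and the Cauchy–Schwarz inequality gives $Q\ge cM$. The last claim uses $uv\asymp p$ and $M\asymp v^{q/2}$. ∎

### A.2. Proof of Proposition 1

Fix $\ell$ and write $\lambda=\lambda_\ell$. Put $z_j=m^{1/2}|\mu_j|$ and $\delta_j=\lambda b\mu_j$, so that $N|\delta_j|=\ell^{1/2}z_j$ and $N\lambda^2b=\ell$. Expanding the products around the means gives
$$
W_{j,\ell}+1=\sum_{I\subset\{1,\ldots,N\}}c_{j,|I|}\,\lambda^{|I|}\prod_{a\in I}(Y_{j,a}-b\mu_j),\qquad c_{j,k}=\tfrac12\{(1+\delta_j)^{N-k}+(-1)^k(1-\delta_j)^{N-k}\}.
$$
Terms with different $I$ are orthogonal. For any set $\mathcal S$ of coordinates, therefore,
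$$
E\Big(\sum_{j\in\mathcal S}W_{j,\ell}\Big)=\sum_{j\in\mathcal S}(c_{j,0}-1),\qquad
\mathrm{var}\Big(\sum_{j\in\mathcal S}W_{j,\ell}\Big)=\sum_{k=1}^N\binom Nk\Big(\frac\ell N\Big)^k\sum_{i,j\in\mathcal S}c_{i,k}c_{j,k}\,\Xi_{ij}^k. \tag{A3}
$$

(i) If $\mu=0$, then $c_{j,k}$ is 1 for even $k$ and 0 for odd $k$. Since $|\Xi_{ij}|\le\kappa$ and $\kappa\ge1$,
$$
E(W_\ell^2)\le\sum_{i,j}\{\cosh(\ell\,\Xi_{ij})-1\}\le\Delta^2e^{\ell\kappa}/2.
$$
If $\hat\kappa\ge\kappa$ and $S_n>x$, then $W_\ell>xe^{\ell\kappa}$ for some $\ell$. This has probability at most $\Delta^2(2x^2)^{-1}\sum_{\ell\ge1}e^{-\ell}\le\Delta^2/(3x^2)$. Now apply Lemma 2.

(ii) Take $\ell=\lceil\log(1+D/s)\rceil$, which lies in $\{1,\ldots,L\}$. Let $A\ge10$ be a constant to be chosen, and put $\mathcal S=\{j:z_j\le A\ell^{1/2}\}$. Define $\phi_j=z_j^2$ for $j\in\mathcal S$, and $\phi_j=\exp(\ell^{1/2}z_j/2)$ otherwise. In both cases $\phi_j\ge z_j^2$.

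*Large coordinates.* For $j\notin\mathcal S$, let $G_j$ be the event
$$
\lambda\,\mathrm{sgn}(\mu_j)\sum_aY_{j,a}-\lambda^2\sum_aY_{j,a}^2\ge\ell^{1/2}z_j/2 .
$$
The first term has mean $\ell^{1/2}z_j$ and variance at most $\ell\kappa$. The subtracted term has mean at most $\ell\kappa+\ell^{1/2}z_j|\delta_j|$, and $\max_j|\delta_j|=o(1)$. The inequalities of Chebyshev and Markov give
$$
\mathrm{pr}(G_j^{\rm c})\le16\kappa/A^2+4\kappa/A+o(1).
$$
Fix $A$ so that this is at most $\alpha/8$. By Markov's inequality, $\sum_{j\notin\mathcal S}\phi_j1_{G_j}\ge\frac12\sum_{j\notin\mathcal S}\phi_j$ with probability at least $1-\alpha/4$.

On the event of Lemma 2, both products in $W_{j,\ell}$ are positive. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $W_{j,\ell}\ge\phi_j1_{G_j}/2-1$. Also $\phi_j\ge8$ for $j\notin\mathcal S$. Thus, with probability at least $1-\alpha/4-o(1)$,
$$
\sum_{j\notin\mathcal S}W_{j,\ell}\ge\frac18\sum_{j\notin\mathcal S}\phi_j. \tag{A4}
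$$

*Small coordinates.* For $j\in\mathcal S$,
$$
c_{j,0}-1\ge\ell z_j^2/4,\qquad|c_{j,1}|\le\ell^{1/2}z_je^{A\ell},\qquad|c_{j,k}|\le e^{A\ell}.
$$
Put $Z=\sum_{j\in\mathcal S}z_j^2$. By (A3), the sum over $\mathcal S$ has mean at least $\ell Z/4$. Its variance is at most $e^{2A\ell}(\ell^2\Delta Z+e^{\ell\kappa}\Delta^2)$, where the term $k=1$ is bounded using $\|\Xi\|_{\rm op}\le\Delta$. We also have
$$
2\alpha^{-1/2}e^{A\ell}\ell(\Delta Z)^{1/2}\le\ell Z/8+8\alpha^{-1}e^{2A\ell}\ell\Delta.
$$
Chebyshev's inequality then shows that, with probability at least $1-\alpha/4$,
$$
\sum_{j\in\mathcal S}W_{j,\ell}\ge Z/8-e^{C\ell}D. \tag{A5}
$$

*Conclusion.* By (A4), (A5) and $\hat\kappa\le C$, there is a constant $C_1$ for which it suffices to prove
$$
\sum_{j=1}^d\phi_j>e^{C_1\ell}D. \tag{A6}
$$
By assumption $|z|_{(s)}^2\ge C_2\,s\log(1+D/s)$, where $C_2$ can be taken as large as we wish.

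If $s\ge D$, then $\ell=1$ and $\sum_j\phi_j\ge C_2D\log2$, which gives (A6).

If $s<D$, then $\ell\le3\log(1+D/s)$. Hence $|z|_{(s)}^2\ge2A_1^2s\ell$ with $A_1^2=C_2/6$. Coordinates below $A_1\ell^{1/2}$ contribute at most $A_1^2s\ell$ to $|z|^2_{(s)}$. The squares of the remaining coordinates therefore sum to at least $s$. If $A_1>\max(A,30)$, each remaining coordinate satisfies $\phi_j\ge e^{A_1\ell/4}z_j^2$. Thus
$$
\sum_j\phi_j\ge e^{A_1\ell/4}s\ge e^{(A_1/4-1)\ell}D,
$$
and (A6) holds for large $A_1$. ∎

### A.3. Proof of Theorem 1

By Lemma 2, with probability $1-o(1)$,
$$
\tfrac23(\Delta+\tau)\le\hat\Delta+\tau\le\tfrac43(\Delta+\tau).
$$
Proposition 1(i) bounds the size by $3\alpha/4+o(1)$. For the power, apply Proposition 1(ii) with $D=2\alpha^{-1/2}(\Delta+\tau)$, which is at most $Cd$ by Lemma 1. Finally use $\psi(s,Cx)\le C\psi(s,x)$ for $C\ge1$. ∎

### A.4. Proof of Theorem 2

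*Upper bound in (i).* By Lemma 1 and Proposition 1, the test that rejects when $S_n>Cp^{2-q/4}$ has the required level and power. If $p\le(n/\omega_n)^{4/q}$, then $\tau\le Kp^{2-q/4}$, and Theorem 1 gives the same rate for test (2).

*Upper bound in (ii).* It remains to show that $\varrho_{\rm wn}(d)\le C\eta$, where $\eta=pn^{4/q-2}$. For $q=2$ this holds because $\|\Sigma(k)\|_{\rm op}\le B^2$, so that $|\gamma|_2^2\le Cp$ throughout $\mathcal P_2$.

Let $q>2$ and $n_1=\lfloor n/4\rfloor$. Let $\bar f$ and $\bar f'$ be the averages of $f_t$ over $1\le t\le n_1$ and over $2n_1<t\le3n_1$. At a cost $o(1)$, we may regard the second stretch as coming from an independent copy of the process. Put $U=\bar f^{\rm T}\bar f'$, and write
$$
U-|\mu|_2^2=\mu^{\rm T}(\bar f-\mu)+\mu^{\rm T}(\bar f'-\mu)+U_0,\qquad U_0=(\bar f-\mu)^{\rm T}(\bar f'-\mu).
$$

Consider the linear terms. We have $|\mu^{\rm T}f_0|\le\sum_k|\varepsilon_k|_2\,|\Sigma(k)\varepsilon_0|_2$. Minkowski's inequality and Condition 3 give $\|\,|\Sigma(k)\varepsilon_0|_2\|_q\le B\|\Sigma(k)\|_{\rm F}$. By Hölder's inequality, $\|\mu^{\rm T}f_0\|_{q_1}\le Cp^{1/2}|\mu|_2$ with $q_1=1+q/2\in(2,q)$. It follows from (A1) that
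$$
\mathrm{var}(\mu^{\rm T}\bar f)\le Cn^{-1}p|\mu|_2^2\sum_h\bar\beta_h^{1-2/q_1}\le C\eta|\mu|_2^2.
$$

To treat $U_0$, let $T=pn^{4/q}$. Split the kernel $f^{\rm T}f'$ as $G_1+G_2$, where $G_1=f^{\rm T}f'\,1(|f^{\rm T}f'|\le T)$. Let $\tilde G_i$ be $G_i$ centred in each argument. Then $U_0=U_1+U_2$, where $U_i=n_1^{-2}\sum_{t,t'}\tilde G_i(f_t,f'_{t'})$. For any event $A$ independent of the primed process, (A2) and Condition 3 give
$$
E(1_A|f_0^{\rm T}f_0'|^{q/2})\le C\,\mathrm{pr}(A)^{1/2}p^{q/2}. \tag{A7}
$$
In particular, $E|U_2|\le4E|G_2|\le Cp^{q/2}T^{1-q/2}=C\eta$.

For fixed $f$, Jensen's inequality gives $E\{\tilde G_1(f,f_0')^2\}\le2E\{G_1(f,f_0')^2\}+2E(G_1^2)$. Hence (A7) implies
$$
E(1_A\tilde G_1^2)\le C\,\mathrm{pr}(A)^{1/2}p^{q/2}T^{2-q/2}=C\,\mathrm{pr}(A)^{1/2}n^2\eta^2.
$$
Consider $E\{\tilde G_1(f_0,f_0')\tilde G_1(f_h,f'_{h'})\}$, where by symmetry $|h|\ge|h'|$. It vanishes if $f_h$ is replaced by $f_h^*$, with the coupling chosen independently of the primed process. The replacement changes the integrand only on $A_h$. By the Cauchy–Schwarz inequality, the expectation is at most $C\bar\beta_h^{1/2}n^2\eta^2$ in absolute value. Summing over the lags gives $E(U_1^2)\le C\eta^2$.

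Thus $|U-|\mu|_2^2|\le C(\eta^{1/2}|\mu|_2+\eta)$ with probability at least $1-\alpha$. Rejecting when $U>C\eta$ proves the upper bound.

*Method for the lower bounds.* Since $\alpha\le1/4$, it suffices to find a null law and a mixture of alternatives at total variation distance less than $1/2$. This distance is at most $\{E_0(\mathcal L^2)-1\}^{1/2}/2$, where $\mathcal L$ is the likelihood ratio of the mixture. Put $c_0=1/10$. We shall use
$$
\cosh\{c_0\log(1+x)\}-1\le c_0^2\,[\cosh\{\log(1+x)\}-1]\le c_0^2x^2/2\qquad(x\ge0). \tag{A8}
$$

*Step 1: $\varrho_{\rm ind}(s)\ge c\,\psi(s,p)$.* In Model 2 let $k=\min(s,P)$ and $n\theta^2=c_0\log(1+P/k)$. Take $k$ disjoint groups of $R=\lfloor P/k\rfloor$ rows. Independently for each group, choose uniformly a row in the group, a column in $\{1,\ldots,P\}$ and a sign. Put $\pm\theta$ in the chosen entries of $A$, and zero elsewhere. Then $|\gamma|_{(s)}^2=k\theta^2\ge c\,\psi(s,p)$.

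The squared operator norm of $A$ is $\theta^2$ times the largest number of nonzero entries in a column. That number is at least $j$ with probability at most $P/j!$. Since $\theta^{-2}\ge n^{5/6}$, the law lies in $\mathcal P_q$ with prior probability $1-o(1)$.

The null law is $A=0$. Given all the $x_t$, the likelihood ratio of the mixture is a product over the groups. Each factor has conditional second moment $1+Z/R$, where
$$
1+Z=E_{j,j',\sigma}\prod_{t=0}^{n-1}(1+\sigma\theta^2x_{j,t}x_{j',t}),
$$
the average being over two independent columns and a sign. Now average over the $x_t$. Each term with $j\ne j'$ has mean one, so $E(Z)\le\{\cosh(n\theta^2)-1\}/P$.

By Jensen's inequality and (A8), the Kullback–Leibler divergence of the mixture from the null is at most $kE(Z)/R\le c_0^2$. By Pinsker's inequality, the total variation distance is at most $c_0$. Restricting the prior to $\mathcal P_q$ changes it by $o(1)$.

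*Step 2: lower bound in (i).* Use Model 1 with $v=\lfloor\min\{p/2,(n/\log n)^{4/q}\}\rfloor$, taking $g=0$ as the null. The data are a function of $(J_t,\zeta_t)$ for $0\le t<n$, and of independent variables whose law does not involve $g$. For these latent variables the likelihood ratio is $\mathcal L_g=\prod_t\{1+\zeta_tg(J_t)\}$, and
$$
E_0(\mathcal L_g\mathcal L_{g'})=(1+\langle g,g'\rangle)^n\le e^{n\langle g,g'\rangle},\qquad\langle g,g'\rangle=\sum_a\hat g(a)\hat g'(a). \tag{A9}
$$

With the notation of Lemma 3, set
$$
k=\min(\lceil s/\nu\rceil,\lfloor Q^{1/2}\rfloor),\qquad n\theta^2=c_0\log(1+Q^{1/2}/k).
$$
Take $k$ disjoint subsets of $\mathcal R$, each of size $\lfloor Q/k\rfloor$. Independently for each $i$, draw $a_i$ uniformly from the $i$th subset, and draw a sign $\sigma_i$. Put $g=\theta\sum_i\sigma_i\chi_{a_i}$. For two independent draws, (A8) gives
$$
E\big(e^{n\langle g,g'\rangle}\big)=\Big\{1+\frac{\cosh(n\theta^2)-1}{\lfloor Q/k\rfloor}\Big\}^k\le e^{c_0^2}.
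$$

Also $k\theta^2\le c_0M^{1/2}/n\le2^{1/2}c_0/\log n$. By Hoeffding's inequality, $\mathrm{pr}(\max_J|g(J)|>1)\le2Mn^{-3}=o(1)$. Condition the prior on $\max_J|g(J)|\le1$. By (A9), the resulting mixture has $E_0(\mathcal L^2)\le e^{c_0^2}+o(1)$, which is small enough.

By Lemma 3, every alternative in the mixture has $|\gamma|^2_{(s)}\ge\theta^2\min(s,k\nu)$. If $k=\lceil s/\nu\rceil$, then $k\nu\ge s$ and $k\le2\max(1,s/\nu)$. Otherwise $s>k\nu\ge\nu Q^{1/2}/2$ and $n\theta^2\ge c_0\log2$. In both cases,
$$
\varrho_{\rm md}(s)\ge c\,\frac sn\log\{1+\min(Q^{1/2},\,\nu Q^{1/2}/s)\}.
$$
We have $\nu Q^{1/2}\asymp H$. Since $q\ge2$, we also have $Q^{1/2}\ge cv^{q/4}\ge cv^{1-q/4}\ge cH/p$. Therefore
$$
\varrho_{\rm md}(s)\ge c\,\frac sn\log\{1+H/\max(p,s)\}.
$$
Finally, $1+H/s\le(1+p/s)\{1+H/\max(p,s)\}$. Combining this with Step 1 gives $\varrho_{\rm md}(s)\ge c\,\psi(s,H)$.

*Step 3: lower bound in (ii).* In view of (i), we may assume $p>(n/\log n)^{4/q}$. Use Model 1 with $v=\lfloor\min(p/2,n^{4/q})\rfloor$, so that $Q\to\infty$. Let $g(J)=\theta\sigma_J$, with independent signs $\sigma_J$ and $\theta^2=c_0M^{1/2}/n\le1$. Then
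$$
E\big(e^{n\langle g,g'\rangle}\big)=\{\cosh(n\theta^2/M)\}^M\le e^{c_0^2/2}.
$$
Moreover, $\sum_{a\in\mathcal R}\hat g(a)^2=\theta^2\sigma^{\rm T}\Pi\sigma/M$, where $\Pi$ is an orthogonal projection of rank $Q$. The quadratic form $\sigma^{\rm T}\Pi\sigma$ has mean $Q$ and variance at most $2Q$. Thus, with prior probability $1-o(1)$,
$$
|\gamma|_2^2\ge\nu\theta^2Q/(2M)\ge c\,pv^{1-q/4}/n .
$$
Condition the prior on this event and apply (A9). ∎

### A.5. Proof of Theorem 3

Under independence, $\Delta=K^{1/2}\|\Sigma(0)\|_{\rm F}^2\le K^{1/2}B^4p$. Proposition 1(i), and Markov's inequality for $\hat\Delta^2$, show that test (3) has level $\alpha$ when $C_0$ is large.

Consider an alternative, and put $D=3C_0p+\tau$. If $\Delta\ge D$, Lemma 2 gives $\hat\Delta\ge(2\Delta-\tau)/3>C_0p$ with probability $1-o(1)$. If $\Delta<D$, Proposition 1(ii) gives $S_n>C_0p$ with probability at least $1-\alpha$, provided $|\gamma|_{(s)}^2\ge C\psi(s,D)$. This proves the upper bound. The lower bound $c\,\psi(s,p)$ is Step 1 of Section A.4.

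It remains to prove $\varrho_{\rm ind}(d)\ge cp^2/n^2$ when $n\le p\le(n/\log n)^{4/q}$. Take $v=\lfloor p/2\rfloor$ in Section 4.1. Draw a list of $T=10n^2$ independent triples $(J,\tilde J,\zeta)$, uniform on $\mathcal G\times\mathcal G\times\{-1,1\}$. The list specifies an alternative as follows. At each time $t$, pick one of its entries uniformly, draw a sign $w_t$, and use in (4)
$$
x_t=w_t\chi(J),\qquad y_t=w_t\zeta\chi(\tilde J).
$$

For the null law, use a fresh uniform triple at each time. Then $x_t$ and $y_t$ are independent, so the $\varepsilon_t$ are independent, and the law is in $\mathcal P_q$ by (5). The mixture over lists can be coupled to agree with the null unless an entry is picked twice. Their total variation distance is therefore at most $\binom{n+1}2/T\le1/10$.

Since $T/M\ge5(\log n)^2$, Chernoff's bound shows that, with probability $1-o(1)$, no value of $J$ or of $\tilde J$ occurs more than $2T/M$ times in the list. Condition 3 then follows from (5).

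Finally, indexing the list by $i$ and $j$,
$$
|\gamma|_2^2=T^{-2}\sum_{i,j}\zeta_i\zeta_j\,\{\chi(J_i)^{\rm T}\chi(J_j)\}\{\chi(\tilde J_i)^{\rm T}\chi(\tilde J_j)\}.
$$
Over the random list, this has mean $v^2/T$ and variance at most $2v^2/T^2$. It exceeds $v^2/(2T)\ge cp^2/n^2$ with probability $1-o(1)$. Conditioning the prior on these two events completes the proof. ∎

### A.6. Proof of Corollary 1

Split each sample autocovariance at lags $0,\ldots,K$ into blocks of length $b$. As in Section A.1, the odd-numbered block sums may be treated as independent, and so may the even-numbered ones. Each block sum has variance at most $Cb$, by the argument of Lemma 1.

Truncate the block sums at $Cbn^{1/3}$, with $C$ large. With probability $1-o(1)$ this changes none of them, and it shifts each mean by $o(n^{-1})$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ every sample autocovariance has error at most
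$$
C\big[\{(\log p)/n\}^{1/2}+bn^{-2/3}\log p\big]\le C\{(\log p)/n\}^{1/2}.
$$
The variances are bounded below, so the same bound holds for $|\hat\gamma-\gamma|_\infty$. Bounds of this kind appear in the Appendix of Chang et al. (2017). The claims on level and power follow from $|\gamma|_{(s)}^2\le s|\gamma|_\infty^2$.

If $s\le Hp^{-\epsilon}$, then $\psi(s,H)\ge\epsilon s(\log p)/n$, and Theorem 2(i) gives part (i).

For part (ii), recall that $|\gamma|_2^2\le Cp$ on $\mathcal P_2$. The separation achieved by the test is therefore at most $C\min\{s(\log p)/n,\,p\}$. When $q=2$ and $p\ge n^2$ we have $H=pn/\log n$, and Theorem 2(i) gives $\varrho_{\rm wn}(s)\ge c\min(s/n,\,p/\log n)$. The ratio of these bounds is at most $C\log p$. The last claim is Theorem 2(ii). ∎
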